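# Replacing Traces without Observable States: Policy Gradients from Logarithmically Many Trials in Finite Hidden-State Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replacing eligibility trace discards old credit when a state recurs, so it appears to need Markov states that the learner can recognize. We show that replacement can overcome long delays without them. The problem is to estimate the gradient of the expected return of a reactive policy with $d$ parameters, such as a neural network, whose log-probabilities have bounded first and second derivatives. The task is stationary and absorbing, with expected trial length at most $H$ and expected total absolute reward at most 1. If it has $n$ hidden states and arbitrary observations, then $O((n/\varepsilon)^4\log^4(2n/\varepsilon)\log 2H)$ trials give root mean squared error $\varepsilon$, for every $d$. The method uses $O(d)$ memory and no model or critic. It perturbs the policy for whole trials and then removes noise with a trace that retains one step per trial. The result extends, with further factors of $\log H$, to infinite state spaces with low-rank or bounded-density transitions. For fixed $n\ge4$ we show that the minimax number of trials is $\varepsilon^{-2}\min\{H,\,d,\,\varepsilon^{-2}\log H\}$, up to powers of $\log(1/\varepsilon)$. In the worst case, every on-policy method needs order $H/\varepsilon^2$ trials, and every method that sees only returns needs at least $d/2$. Gradient ascent with our estimate reaches an approximate stationary point with the same dependence on $H$ and none on $d$.

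**Keywords:** reinforcement learning, eligibility trace, policy gradient, Monte Carlo method, hidden state, minimax rate

## 1. Eligibility Traces and Long Trials

There are two standard ways to learn from sampled trials how a policy's parameters affect a delayed reward. The first correlates the reward with the random choice of each action (Williams, 1992). Its variance grows with the length $H$ of a trial. Decaying the trace exchanges this variance for a bias that depends on the mixing time (Baxter & Bartlett, 2001). The second perturbs the parameters once per trial (Sehnke et al., 2010; Nesterov & Spokoiny, 2017). Its variance grows with the number $d$ of parameters. The choice between them has been analyzed by Zhao et al. (2012) and by Vemula, Sun and Bagnell (2019). A large network acting over a long trial is a bad case for both.

Write $\psi_t=\nabla_\theta\log\pi_\theta(a_t\mid o_t)$ for the *score* of the action taken at time $t$. The first method multiplies rewards by the accumulating trace

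$$e_t=e_{t-1}+\psi_t .$$

Singh and Sutton (1996) proposed, for value learning, that a return to a state should overwrite its trace and clear the traces of the other actions there. They analyzed the tabular Markov case. They left open how to apply the idea to back-propagation networks, and they suggested that its efficiency rests partly on the Markov property. We address both points for policy gradients.

Their analysis reduces a chain to two states: the state of interest and the terminal state. This reduction remains valid when the learner cannot see the state. It implies that the total absolute credit due to the actions of a trial is bounded in expectation by a multiple of the number of hidden states, however long the trial is. As a result, one suitably chosen score per trial is enough to represent the gradient. We choose it with the trace

$$e_t=\begin{cases}\operatorname{sign}\langle\psi_t,v\rangle\,\psi_t&\text{if }|\langle\psi_t,v\rangle|>\langle e_{t-1},v\rangle;\\ e_{t-1}&\text{otherwise,}\end{cases}\tag{1}$$

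where $v$ is a very noisy estimate of the part of the gradient not yet explained. Replacement is now triggered by a better aligned score, so no state needs to be recognized. The noise in $v$ matters only along the scores that occur in the trial. This is why the cost is $\log H$ in place of $H$ or $d$.

Whether long trials make learning harder was posed as an open problem by Jiang and Agarwal (2018). For observed, tabular states the dependence on $H$ was reduced to a logarithm (Wang et al., 2020) and later removed (e.g., Zhang, Ji & Du, 2022; Zhou et al., 2026). Those methods find near-optimal policies, which is a stronger goal than ours. Here the state is hidden, observations need never repeat, and the learner has no class of functions containing the true model or values. We know of no earlier bound in this setting that is both polylogarithmic in $H$ and independent of $d$.

Section 2 states the problem and treats observed states. Section 3 bounds the credit in a trial. Section 4 gives the algorithm and the main result, and Section 5 gives the lower bounds.

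## 2. Policy-Gradient Problems

A trial starts in a random nonterminal state $s_0$. At time $t$ the learner sees an observation $o_t$, which is a function of $s_t$, and takes an action $a_t$. The reward and next state $(r_{t+1},s_{t+1})$ are drawn from a law that depends only on $(s_t,a_t)$. The trial ends after $\tau$ steps, on reaching a terminal state. All spaces are standard Borel, and sums over $t$ run over $0\le t<\tau$. We write $P(\cdot\mid s,a)$ for the law of the next state restricted to nonterminal states.

The policy is a positive density $\pi_\theta(a\mid o)$ with $\theta\in\mathbb R^d$.[1] Its expected return is $J(\theta)$. The learner knows the policy class but not the task. It cannot copy or restore a state.

### 2.1. Assumptions

We assume the following throughout. The bounds of 1 fix the units of parameters and rewards.

* **(A1)** For all $\theta,o,a$, the function $\log\pi_\theta(a\mid o)$ is twice differentiable in $\theta$. Its gradient has Euclidean norm at most 1, and its Hessian has operator norm at most 1.
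* **(A2)** Under $\pi_\theta$, $E\tau\le H$ from every state.
* **(A3)** $|r_t|\le1$, and under $\pi_\theta$, $E\sum_t|r_{t+1}|\le1$ from every state and first action.

Thus both a single final outcome and many small rewards are allowed. No mixing assumption is made. We consider two kinds of task.

*Tasks with $n$ hidden states.* Here $s=(x,o)$ with $x\in\{1,\dots,n\}$. Each new observation is drawn afresh from a law that depends only on the new $x$.

*Tasks with spread $\kappa$.* Here there is a measure $\nu$ of total mass $\kappa$ with $P(\cdot\mid s,a)\le\nu$ for all $s,a$. The learner need not know $\nu$. A condition of this form was used by Xie and Jiang (2021).

Transition densities bounded by $\kappa$, relative to any probability measure, give spread $\kappa$. If the measures $P(\cdot\mid s,a)$ span a space of dimension $r$, the spread is at most $2r$. To see this, choose $r$ of them whose absolute determinant is at least half the supremum. By Cramer's rule, every other one is a combination of these with coefficients in $[-2,2]$.

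Let $V$ and $Q$ be the value functions of $\pi_\theta$ on the true state, and let $A_t=Q(s_t,a_t)-V(s_t)$. By (A3), $|A_t|\le2$. The policy-gradient formula (Sutton et al., 2000), which also follows from Corollary 3a below, is

$$\nabla J=E\sum_t\psi_tQ(s_t,a_t)=E\sum_t\psi_tA_t.\tag{2}$$

### 2.2. The Replacing Trace When States Are Observed

Suppose for now that there are $n$ states and the learner sees them. Let $e_t(s)$ be the score of the latest action taken in $s$ up to time $t$, or zero if there is none. This is Singh and Sutton's control trace, without decay, applied to scores. Define

$$\Gamma=\sum_t r_{t+1}\sum_s e_t(s)-\sum_s e_{\tau-1}(s)\hat V(s),$$

where $\hat V$ is the first-visit Monte Carlo estimate from $N$ separate trials, set to zero at unvisited states.

**THEOREM 1:** *With $n$ observed states, the average of $\Gamma$ over $N$ trials of $\pi_\theta$ estimates $\nabla J$ with mean squared error at most $24n^2/N$, for all $H$ and $d$.*

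**Proof:** What follows a return to $s$ has expected value $V(s)$, whichever action was taken on the previous visit. It can therefore be removed from that action's credit, with a correction on the last visit. See Appendix A.1. ■

Cutting credit at returns to a state is an old device (Wheeler & Narendra, 1986; Marbach & Tsitsiklis, 2001). Theorem 1 shows the benefit that we want to keep when such returns are invisible.

### 2.3. A Simple Example

The task has one observation, actions $\pm1$, and a hidden memory $z=\pm1$, initially a fair sign. On each step the action overwrites $z$ with probability $1/H$. The trial then ends with probability $1/H$, paying $z$. Let $\pi_\theta(a)\propto e^{a\theta/2}$. Some overwrite occurs with probability

$$p=\frac1{2-1/H}\ge\frac12,\tag{3}$$

so $J(\theta)=p\tanh(\theta/2)$ and $J'(0)\ge1/4$.

At most one action determines the reward, but the learner cannot tell which. At $\theta=0$ the accumulating trace has variance $H$, and Theorem 7 shows that no processing of these trials avoids a cost of order $H$. A learner that favors one action for a whole trial sees the effect at once.

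Now suppose there are many observations and many parameters, and that only a few unknown observations can cause an overwrite. Perturbing all the parameters still reveals the effect, but adds noise in all $d$ directions. The trace (1) removes most of this noise.

## 3. The Credit in a Trial

Fix $\theta$ and write $\pi=\pi_\theta$. Treat any bounded function $\rho(s,a)$ as a reward, and define

$$\|\rho\|_*=\sup_sE_s\sum_t|\rho(s_t,a_t)|,\qquad V^\rho(s)=E_s\sum_t\rho(s_t,a_t),$$

$$A^\rho(s,a)=\rho(s,a)+\int V^\rho\,dP(\cdot\mid s,a)-V^\rho(s).$$

Then $E_\pi[A^\rho\mid s]=0$. The true mean reward $\bar r$ satisfies $\|\bar r\|_*\le1$ and $A^{\bar r}(s_t,a_t)=A_t$. We call $L\ge2$ a *credit bound* if

$$\|A^\rho\|_*\le(L-2)\|\rho\|_*\quad\text{for every bounded }\rho.\tag{4}$$

### 3.1. Credit Bounds

**THEOREM 2:** *(a) With $n$ hidden states, $L=4n+4$ is a credit bound. (b) With spread $\kappa$, $L=45(\kappa+1)\log(1+2H)$ is a credit bound.*

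**Proof:** For (a) we apply the two-state reduction at each hidden state $x$. Let $\|\rho\|_*\le1$ and $Q^\rho=A^\rho+V^\rho$. Let $v$ and $v^+$ be the expected totals of $\rho$ and $|\rho|$ from $x$ with a fresh observation. Both lie in $[-1,1]$.

Starting from $(x,o,a)$, run until $x$ recurs or the trial ends. Let $R$ and $R^+$ be the expected totals of $\rho$ and $|\rho|$ over this stretch, and let $q$ be the probability that the trial ends first. Then

$$Q^\rho-v=R-qv.$$

Use a bar for the average over $o$ and $a$. By (A2), $\bar q>0$. Since $v^+=\bar R^++(1-\bar q)v^+$, we have $\bar R^+\le\bar q$. Hence the average of $|Q^\rho-v|$ is at most $2\bar q$. Centering over actions at most doubles this, so the average of $|A^\rho|$ is at most $4\bar q$.

The expected number of visits to $x$ at times $t\ge1$ is at most $1/\bar q$, and each has a fresh observation. These visits therefore contribute at most 4. Time 0 contributes at most $2E_\pi[|Q^\rho|\mid s_0]\le2$. The total is at most $4n+2$.

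For (b), states need not recur, and we use the recurrence of their values. See Appendix A.2. ■

Part (a) is related to known perturbation bounds for finite chains that depend only on the number of states (O'Cinneide, 1993; Zhang, Ji & Du, 2022).

### 3.2. Tilted Policies

Changing every action probability by a fraction $u$ can change the distribution of trials almost completely once $u\gg H^{-1/2}$. The expected return is much more stable.

**THEOREM 3:** *Let $L$ be a credit bound. Suppose $|f(s,a)|\le1$, $E_\pi[f\mid s]=0$ and $|u|\le1/(2L)$. Then the policy $\pi(1+uf)$ has expected return*

$$\sum_{j\ge0}c_ju^j,\qquad |c_j|\le L^j,\quad c_0=J(\theta),\quad c_1=E_\pi\sum_tf(s_t,a_t)A_t,$$

*where the $c_j$ do not depend on $u$. Under this policy $E\tau\le2H$, and $S=\sum_t|r_{t+1}|$ satisfies*

$$\Pr(S>5k)\le2^{-k},\qquad E(S-5k)_+\le3\cdot2^{-k}\qquad(k=0,1,\dots).$$

**Proof:** See Appendix A.3. ■

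**COROLLARY 3a:** *For $\|v\|\le1/(4L)$,*

$$\Big|J(\theta+v)-J(\theta)-\Big\langle E\sum_t\psi_tA_t,\,v\Big\rangle\Big|\le9L^2\|v\|^2.$$

**Proof:** Write $\pi_{\theta+v}=\pi(1+F)$. By (A1) and Taylor's theorem, $|F|\le2\|v\|$ and $|F-\langle\psi,v\rangle|\le2\|v\|^2$. Apply Theorem 3 with $u=2\|v\|$ and $f=F/u$. The terms with $j\ge2$ total at most $8L^2\|v\|^2$ in absolute value. Replacing $F$ by $\langle\psi,v\rangle$ in the linear term costs at most $2L\|v\|^2\le L^2\|v\|^2$. ■

In particular, (2) holds and $\|\nabla J\|\le L$.

### 3.3. One Step per Trial Suffices

**THEOREM 4:** *If $L$ is a credit bound, then for every $v\in\mathbb R^d$,*

$$\langle\nabla J,v\rangle\le L\,E\max_t|\langle\psi_t,v\rangle|.$$

**Proof:** For $y>0$, let $\sigma_y$ be the first time at which $|\langle\psi_t,v\rangle|>y$. By (2),

$$\langle\nabla J,v\rangle\le E\sum_t|A_t|\,|\langle\psi_t,v\rangle|\le\int_0^\infty E\Big[\mathbf 1\{\sigma_y<\tau\}\sum_{t\ge\sigma_y}|A_t|\Big]dy.$$

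Condition on the trial up to and including the action at time $\sigma_y$. The first term of the inner sum is at most 2. By (4) and the Markov property of the true state, the rest has expectation at most $L-2$. The integrand is thus at most $L\Pr(\max_t|\langle\psi_t,v\rangle|>y)$. ■

The stopping argument is a standard one in martingale theory (Garsia, 1973). The trace (1) attains the maximum in Theorem 4. So $L$ times its final value reaches, on average, at least as far in direction $v$ as the gradient does.

## 4. A Replacing Trace for Hidden State

### 4.1. The Algorithm

The algorithm has two phases (Figure 1). The first produces a vector $y$ that is accurate along any one direction, although its Euclidean error may grow as $\sqrt d$. The second uses $y$ only to decide which scores to retain.

To keep the bias of the first phase small we use the interpolation formula of Riesz (1914). For $k\ge1$ and $j=1,\dots,2k$, put

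$$\omega_j=\frac{2j-1}{k}\cdot90^\circ,\qquad q_j=\frac1{4k^2\sin^2(\omega_j/2)}.$$

The $q_j$ sum to 1, and every polynomial $F$ of degree at most $k$ satisfies

$$F'(0)=k\sum_j(-1)^{j+1}q_jF(\sin\omega_j).\tag{5}$$

Let $\mu=0.797\ldots$ be the mean absolute value of a standard normal variable.

---

**1. Probing.** Set $y:=0$. Repeat for $N$ trials:

* Draw $\xi\sim\mathcal N(0,I_d)$. Independently draw $j$ with probability $q_j$, and set $u:=\sin(\omega_j)/(2L)$.
* On each step, draw two independent candidates $a,a'$ from $\pi_\theta(\cdot\mid o)$. Let $h(o,a)=\|\psi(o,a)\|\operatorname{sign}\langle\psi(o,a),\xi\rangle$. Take $a$ with probability $\frac12+\frac u4[h(o,a)-h(o,a')]$, and otherwise take $a'$.
* Let $G$ be the return, clipped to $[-5k,5k]$. Set $y:=y+\frac{4Lk}{\mu N}(-1)^{j+1}G\,\xi$.

**2. Replacing.** Set $g:=0$. For $i=1,\dots,N$:

* Set $v:=y-g$ and $e:=0$.
* Run a trial of $\pi_\theta$, updating $e$ by (1) on each step.
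* Set $g:=g+(Le-g)/i$.

**3. Output** $g$.

*Figure 1.* The gradient estimator, with inputs $L$, $k$ and $N$. It stores a fixed number of $d$-vectors. Each step needs at most two sampled actions, their scores, and $O(d)$ other operations.

---

Several ingredients have precedents. Holding exploration noise fixed over a trial is the idea of state-dependent exploration (Rückstieß, Felder & Schmidhuber, 2008). Cancelling bias by randomizing the size of a perturbation is due to Polyak and Tsybakov (1990). The averaging in the second phase follows Blackwell (1956) and Welling (2009). Its effect resembles projecting a noisy vector onto a polytope, as in Nikolov, Talwar and Zhang (2013). Wang et al. (2018) reduce the dimension dependence of derivative-free optimization by assuming a sparse gradient. Our gradient need not be sparse, and Theorem 4 supplies the required structure.

### 4.2. Bias and Mean Squared Error

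**THEOREM 5:** *If $L$ is a credit bound, then $\|Ey-\nabla J\|\le16Lk2^{-k}$. Moreover, for $\|v\|\le1$ and all real $\lambda$,*

$$E\exp\big(\lambda\langle y-Ey,v\rangle\big)\le\exp(\lambda^2\sigma^2/2),\qquad\sigma=52Lk^2/\sqrt N.$$

**Proof:** The probing policy is a tilt of the kind in Theorem 3, and (5) extracts the linear coefficient of its expected return. See Appendix A.4. ■

We can now prove the main result.

**THEOREM 6:** *Under (A1)–(A3), if $L$ is a credit bound, the output of Figure 1 satisfies*

$$E\|g-\nabla J\|^2\le L^2\left[32k2^{-k}+160k^2\sqrt{\frac{\log2H}N}\right].$$

**Proof:** Let $w=y-\nabla J$. For the $i$th trial of the second phase, let $\eta_i=\max_t|\langle\psi_t,w\rangle|$.

That trial follows $\pi_\theta$, so its scores are independent of $w$. Condition on the trial. The expected maximum of $2\tau$ variables obeying the exponential bound of Theorem 5 is at most $\sigma\sqrt{2\log2\tau}$. By Jensen's inequality and (A2),

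$$E\eta_i\le\eta:=16Lk2^{-k}+74Lk^2\sqrt{(\log2H)/N}.\tag{6}$$

Let $g_i$ be the estimate after trial $i$, let $\Delta_i=\nabla J-g_i$, and let $e$ be the final trace on trial $i$. This trial uses $v=\Delta_{i-1}+w$. Since $e$ is zero or one of the $\pm\psi_t$, and $\langle e,v\rangle=\max_t|\langle\psi_t,v\rangle|$,

$$\langle e,\Delta_{i-1}\rangle\ge\max_t|\langle\psi_t,\Delta_{i-1}\rangle|-2\eta_i.$$

The trial is also independent of $\Delta_{i-1}$. Theorem 4 therefore gives

$$E\langle\nabla J-Le,\ \Delta_{i-1}\rangle\le2L\eta.$$

The update is $i\Delta_i=(i-1)\Delta_{i-1}+(\nabla J-Le)$, and $\|\nabla J-Le\|\le2L$. Squaring,

$$i^2E\|\Delta_i\|^2\le(i-1)^2E\|\Delta_{i-1}\|^2+4(i-1)L\eta+4L^2.$$

Summing over $i$ gives $E\|\Delta_N\|^2\le2L\eta+4L^2/N$. Now substitute (6) and use $4/N\le5\sqrt{(\log2H)/N}$. ■

**COROLLARY 6a:** *For $0<\varepsilon\le1$, mean squared error $\varepsilon^2$ is attained with*

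$$O\big((L/\varepsilon)^4\log^4(L/\varepsilon)\,\log2H\big)$$

*trials, each of expected length at most $2H$. One may take $L=4n+4$ for $n$ hidden states, or $L=45(\kappa+1)\log(1+2H)$ for spread $\kappa$. The implied constant is universal.*

**Proof:** Take the least $k\ge1$ with $64k2^{-k}\le(\varepsilon/L)^2$, and $N=\lceil320^2k^4(L/\varepsilon)^4\log2H\rceil$. ■

### 4.3. Gradient Ascent

**COROLLARY 6b:** *Suppose (A2), (A3) and the credit bound $L$ hold at every $\theta$. Make $M=\lceil72L^2/\varepsilon^2\rceil$ updates $\theta:=\theta+g/(18L^2)$, each with a fresh estimate from Corollary 6a. A point chosen uniformly from the $M$ at which estimates were made has $E\|\nabla J\|^2\le2\varepsilon^2$. The total number of trials is $O((L/\varepsilon)^6\log^4(L/\varepsilon)\log2H)$.*

**Proof:** Let $\alpha=1/(18L^2)$. Because $\|g\|\le L$, Corollary 3a applies, and

$$J(\theta+\alpha g)-J(\theta)\ge\alpha\langle\nabla J,g\rangle-\tfrac\alpha2\|g\|^2=\tfrac\alpha2\big(\|\nabla J\|^2-\|g-\nabla J\|^2\big).$$

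Take expectations and sum. Since $|J|\le1$, the average of $E\|\nabla J\|^2$ is at most $\varepsilon^2+4/(\alpha M)$. ■

## 5. Analytic Comparison with Other Methods

In this section $H\ge2$ and $0<\varepsilon\le1/32$. A learner *succeeds* on a class of tasks if its estimate of $\nabla J(\theta)$ has mean squared error at most $\varepsilon^2$ on each of them.

### 5.1. On-Policy and Return-Only Methods

Our algorithm both departs from $\pi_\theta$ and inspects the steps within a trial. Neither feature can be dropped.

**THEOREM 7:** *There are policy classes and tasks satisfying (A1)–(A3) for which the following hold.*

*(a) With two hidden states and $d=1$, every successful learner that acts according to $\pi_\theta$ needs at least $3H/(512\varepsilon^2)$ trials.*

*(b) With one hidden state and one-step trials, every successful learner that chooses a policy for each trial and sees only its return needs at least $d/2$ trials.*

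**Proof:** See Appendix A.5. ■

Part (a) covers every trace, baseline and critic computed from on-policy data. Together with Theorem 1, it confirms Singh and Sutton's suggestion in a precise form. From on-policy data alone, independence of trial length is possible with observed Markov states and impossible in general with hidden ones.

### 5.2. The Minimax Number of Trials

Now allow any learner. It may choose each action using its entire past, with unlimited memory and computation. Let $N^*$ be the least number of trials such that, for every $d$-parameter policy class satisfying (A1) and every $\theta$, some learner succeeds on all tasks with at most $n$ hidden states satisfying (A2) and (A3).

**THEOREM 8:** *There are universal constants $c,C>0$ such that, for all $n\ge4$ and $d\ge1$,*

$$\frac c{\varepsilon^2}\min\Big\{H,\,d,\,\frac{\log(2+\varepsilon^2H)}{\varepsilon^2}\Big\}\ \le\ N^*\ \le\ \frac{Cn^4\log^4(n/\varepsilon)}{\varepsilon^2}\min\Big\{H,\,d,\,\frac{\log H}{\varepsilon^2}\Big\}.$$

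**Proof:** The three upper bounds come from the accumulating trace, from probing alone, and from Figure 1. The lower bound uses the many-observation form of the example in Section 2.3. See Appendix A.6. ■

Since $\log H\le\log(2+\varepsilon^2H)+2\log(1/\varepsilon)$, the two sides agree for fixed $n$ up to a power of $\log(1/\varepsilon)$. In particular, neither the factor $\log H$ nor the exponent 4 of $1/\varepsilon$ in Corollary 6a can be improved in a bound that is polylogarithmic in $H$ and free of $d$.

### 5.3. Summary

*Table 1.* Trials sufficient for error $\varepsilon$ with a fixed number $n\ge4$ of hidden states. Powers of $\log(1/\varepsilon)$ are omitted.

| Method | Departs from $\pi_\theta$ | Uses a trace | Trials | Minimax when the least of $H,\ d,\ \varepsilon^{-2}\log H$ is |
|---|---|---|---|---|
| Accumulating trace | No | Yes | $H/\varepsilon^2$ | $H$ |
| Probing alone | Yes | No | $d/\varepsilon^2$ | $d$ |
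| Probing and replacing | Yes | Yes | $(\log H)/\varepsilon^4$ | $\varepsilon^{-2}\log H$ |

## 6. Conclusions

When the underlying process has few hidden states or small spread, a policy-gradient learner need not choose between a cost proportional to trial length and a cost proportional to the number of parameters. The credit in a trial is limited by recurrence in the environment, whether or not the learner can detect that recurrence. A trace that retains one score per trial exploits this limit for any policy satisfying (A1).

The results have several restrictions. They concern gradients and stationary points, and they do not guarantee an optimal policy. They require bounded scores, which excludes untruncated Gaussian policies. The cost is polynomial in $n$ or $\kappa$, either of which can be large, and we have not determined the best power. We have not shown that the exponent 6 in Corollary 6b is necessary. Finally, the constants are large and we report no experiments.

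## Appendix A. Proofs of Analytical Results

### A.1. Proof of Theorem 1: Observed States

Let $\Gamma^*$ be $\Gamma$ with $V$ in place of $\hat V$. Let $C_t$ be the reward from time $t$ until $s_t$ recurs or the trial ends. Let $I_t$ indicate that $s_t$ does not recur. Then

$$\Gamma^*=\sum_t\psi_t\,[C_t-I_tV(s_t)].$$

By the Markov property, the bracket has expectation $A_t$ given the trial up to $a_t$. Thus $E\Gamma^*=\nabla J$ by (2).

Let $S=\sum_t|r_{t+1}|$. Expanding the square and using (A3) gives $ES^2\le1+2=3$ from every state. Since $\|\Gamma^*\|\le n(S+1)$, the average of $N$ copies has mean squared error at most $6n^2/N$.

Let $p_s$ be the probability that a trial visits $s$, and let $N_s$ count the auxiliary trials that do. Given $N_s$, their first-visit returns are independent and unbiased. Hence, for $p_s>0$,

$$E(\hat V(s)-V(s))^2\le E\frac3{\max(N_s,1)}\le E\frac6{N_s+1}\le\frac6{Np_s}.$$

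By Cauchy–Schwarz and independence,

$$E\|\Gamma-\Gamma^*\|^2\le n\sum_sp_sE(\hat V(s)-V(s))^2\le6n^2/N.$$

Averaging cannot increase this bound. The triangle inequality in $L^2$ gives $24n^2/N$. ■

### A.2. Proof of Theorem 2(b): Tasks with Small Spread

Let $\|\rho\|_*\le1$ and $W=V^\rho$, with $W=0$ at termination. Then $|W|\le1$. For a state $s$, let $Y$ be the value of $W$ at the next state under $\pi$. Put $m(s)=EY$ and $\delta(s)=E|Y-m(s)|$. Bellman's equation gives $W(s)-m(s)=E_\pi[\rho\mid s]$. By Jensen's inequality,

$$E_\pi[|A^\rho|\mid s]\le2E_\pi[|\rho|\mid s]+\delta(s).\tag{A.1}$$

It remains to bound the expected sum of the $\delta(s_t)$.

Let $\varphi$ be the even convex function with $\varphi(0)=0$ and $\varphi''(y)=1/(|y|+1/H)$. Let $\tilde\nu$ be the image of $\nu$ under $W$, plus a unit mass at 0. It has mass $\kappa+1$ and dominates the law of $Y$ for every $s$. Define

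$$\Phi(y)=\int\varphi(y-z)\,\tilde\nu(dz).$$

On $[-1,1]$ this function is Lipschitz with constant $\Lambda=(\kappa+1)\log(1+2H)$.

Fix $s$ with $\delta>0$. Taylor's formula with integral remainder gives

$$E\varphi(Y-z)-\varphi(m-z)=\int\varphi''(y-z)K(y)\,dy,$$

where $K(y)=E(Y-y)_+$ for $y\ge m$ and $K(y)=E(y-Y)_+$ for $y<m$. Both expressions equal $\delta/2$ at $y=m$, so

$$K(y)\ge(\delta/2-|y-m|)_+.$$

The right side integrates to $\delta^2/4$. If $|z-m|\le2\delta$, then $|y-z|\le5\delta/2$ on its support. For such $z$,

$$E\varphi(Y-z)-\varphi(m-z)\ge\frac{\delta^2}{10\delta+4/H}.$$

By Markov's inequality, $\Pr(|Y-m|\le2\delta)\ge1/2$. These $z$ therefore have $\tilde\nu$-mass at least $1/2$. All other $z$ contribute nonnegatively, by convexity. Thus

$$E\Phi(Y)-\Phi(m)\ge\frac{\delta^2}{20\delta+8/H}\ge\frac1{20}\Big(\delta-\frac{0.4}H\Big).\tag{A.2}$$

This also holds when $\delta=0$.

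Summed along a trial, the left side of (A.2) has expectation

$$\Phi(0)-\Phi(W(s_0))+E\sum_t\big[\Phi(W(s_t))-\Phi(m(s_t))\big]\le\Lambda+\Lambda\|\rho\|_*\le2\Lambda.$$

Hence $E\sum_t\delta(s_t)\le40\Lambda+0.4$. By (A.1), $\|A^\rho\|_*\le40\Lambda+2.4$. This is at most $45\Lambda-2$, because $\Lambda>1$. ■

### A.3. Proof of Theorem 3: Tilted Policies

Define $B\rho(s)=E_\pi[fA^\rho\mid s]$. By (4), $\|B\rho\|_*\le L\|\rho\|_*$. Because $B\rho$ depends only on the state, $\sup|B\rho|\le\|B\rho\|_*$. So the series

$$\rho'=\sum_{j\ge0}u^jB^j\rho$$

converges both uniformly and in $\|\cdot\|_*$. It satisfies $\rho'=\rho+uB\rho'$ and $\|\rho'\|_*\le2\|\rho\|_*$.

Let $W=V^{\rho'}$ and $\pi'=\pi(1+uf)$. Then

$$E_{\pi'}\Big[\rho+\int W\,dP-W\ \Big|\ s\Big]=E_{\pi'}[A^{\rho'}\mid s]-uB\rho'(s)=0.$$

Thus $W$ solves Bellman's equation for the reward $\rho$ under $\pi'$, and $|W|\le2\|\rho\|_*$.

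First take $\rho=1$. Iterating Bellman's equation gives $E_{\pi'}\min(\tau,t)\le4H$ for all $t$, so $\tau$ has finite mean under $\pi'$. It follows by dominated convergence that, for every bounded $\rho$, $W$ is the expected total of $\rho$ under $\pi'$. In particular $E_{\pi'}\tau\le2H$.

Taking $\rho=\bar r$ gives the power series, with $c_j=E\,V^{B^j\bar r}(s_0)$. These coefficients have the stated properties.

Finally take $\rho(s,a)=E[|r|\mid s,a]$. Under $\pi'$, the absolute reward still to come has mean at most 2 from every state. When the running total first exceeds $5k$, it is at most $5k+1$. By Markov's inequality it then exceeds $5k+5$ with conditional probability at most $1/2$. Induction gives $\Pr(S>5k)\le2^{-k}$. The same observation gives $E(S-5k)_+\le3\Pr(S>5k)$. ■

### A.4. Proof of Theorem 5: Probing

Fix $\xi$, and let $\bar h(o)$ be the mean of $h(o,a)$ under $\pi$. The choice between two candidates produces the action density

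$$2\pi(a\mid o)\Big[\tfrac12+\tfrac u4\big(h(o,a)-\bar h(o)\big)\Big]=\pi(1+uf),\qquad f=\tfrac12(h-\bar h).$$

Theorem 3 applies. Since $E_\pi[A_t\mid s_t]=0$, its linear coefficient is $c_1(\xi)=\frac12E_\pi\sum_th(o_t,a_t)A_t$. For any fixed vector $\psi$, rotational symmetry gives

$$E\big[\xi\,\|\psi\|\operatorname{sign}\langle\psi,\xi\rangle\big]=\mu\psi.$$

By Fubini's theorem and (2), $E[\xi\,c_1(\xi)]=\frac\mu2\nabla J$.

Put $u=x/(2L)$ with $|x|\le1$. By Theorem 3, the expected return is within $2^{-k}$ of a polynomial in $x$ of degree at most $k$, whose derivative at zero is $c_1(\xi)/(2L)$. Clipping changes the expected return by at most $3\cdot2^{-k}$. By (5),

$$E[(-1)^{j+1}G\mid\xi]=\frac{c_1(\xi)}{2Lk}+b(\xi),\qquad|b(\xi)|\le4\cdot2^{-k}.$$

Hence $Ey=\nabla J+(4Lk/\mu)E[\xi\,b(\xi)]$. Along any unit vector $v$ we have $E|\langle\xi,v\rangle|=\mu$, so the last term has norm at most $16Lk2^{-k}$.

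Next, $\langle y,v\rangle$ is the average of $N$ independent copies of a variable $X$ with $|X|\le M|\langle\xi,v\rangle|$, where $M=26Lk^2$. Let $X'$ be an independent copy. By Jensen's inequality, symmetry and convexity,

$$Ee^{\lambda(X-EX)}\le E\cosh\lambda(X-X')\le E\cosh2\lambda X\le e^{2\lambda^2M^2}.$$

Averaging gives the stated bound with $\sigma=2M/\sqrt N$. ■

### A.5. Proof of Theorem 7: Restricted Learners

All the lower bounds use actions $\pm1$, the parameter $\theta=0$, and a policy

$$\pi_\theta(a\mid o)\propto\exp\big(a\langle\theta,\phi(o)\rangle/2\big),\qquad\|\phi(o)\|=1.$$

This satisfies (A1). The only reward is $\pm1$ at termination, so (A3) holds. Let $\mathcal D$ denote everything the learner sees, including its own random choices. Information is measured in nats. We use two standard facts.

*Fact 1.* If $w$ consists of $\ell$ independent fair signs, every estimate based on $\mathcal D$ has $E\|\hat w-w\|^2\ge\ell-2I(w;\mathcal D)$.

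Indeed, the least error in coordinate $i$ is $1-E\big[(E[w_i\mid\mathcal D])^2\big]$. By Pinsker's inequality this is at least $1-2I(w_i;\mathcal D)$. Independence gives $\sum_iI(w_i;\mathcal D)\le I(w;\mathcal D)$.

*Fact 2.* The relative entropy of a sign with mean $m_1$ from a sign with mean $m_0$ is at most their chi-squared divergence, $(m_1-m_0)^2/(1-m_0^2)$.

**(a)** Use the task of Section 2.3, but pay a sign with mean $w\beta z$. Here $w$ is an unknown fair sign and $\beta=8\varepsilon$. By (3), the gradient is $w\beta p/2$, whose square is at least $4\varepsilon^2$.

Given the actions and the length of a trial, the final memory has mean

$$\bar z=\sum_ta_tH^{-1}(1-1/H)^{\tau-1-t}.$$

On-policy actions are independent fair signs, so $E\bar z^2\le1/H$. Mutual information is at most the average relative entropy from any fixed reference law. Take as reference the task that pays a fair sign. Fact 2 then gives $I(w;\mathcal D)\le N\beta^2/H$.

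By Fact 1, success requires $4\varepsilon^2(1-128N\varepsilon^2/H)\le\varepsilon^2$. This is the claimed bound.

**(b)** The single observation is a uniformly chosen $w\in\{\pm1\}^d$, the same on all trials, with $\phi(w)=w/\sqrt d$. The reward is the action. The gradient is $w/(2\sqrt d)$. Each return is one sign, so $I(w;\mathcal D)\le N\log2$.

By Fact 1, the mean squared error is at least $\frac14(1-2N\log2/d)$. This exceeds $\varepsilon^2$ if $N<d/2$. ■

### A.6. Proof of Theorem 8: The Minimax Rate

**Upper bounds.** The accumulating-trace estimate $(\sum_tr_{t+1})(\sum_t\psi_t)$ is unbiased by (2). Its first factor has a universally bounded fourth moment, by Theorem 3 with $u=0$. Its second factor is a martingale sum. Burkholder's (1988) inequality for Hilbert-valued martingales gives

$$E\Big\|\sum_t\psi_t\Big\|^4\le81\,E\Big(\sum_t\|\psi_t\|^2\Big)^2\le81\,E\tau^2\le162H^2.$$

By Cauchy–Schwarz, the variance of the estimate is $O(H)$. So $O(H/\varepsilon^2)$ trials suffice.

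For probing alone, Theorem 5 gives $E\|y-\nabla J\|^2\le(16Lk2^{-k})^2+d\sigma^2$. With $k$ as in Corollary 6a, $O(L^2k^4d/\varepsilon^2)$ trials suffice. The third bound is Corollary 6a. In both cases take $L=4n+4$.

**The tasks for the lower bound.** Choose positive integers $m,\ell$ with

$$m\ell\le d,\qquad m2^\ell\le H,\qquad m\le1/(256\varepsilon^2).\tag{A.3}$$

Put $\beta=8\varepsilon\sqrt m\le1/2$ and $q=2^\ell/H\le1$.

Observations are pairs $(b,v)$ with $b\in\{1,\dots,m\}$ and $v\in\{\pm1\}^\ell$. The feature $\phi(b,v)$ equals $v/\sqrt\ell$ in the $b$th block of $\ell$ coordinates and is zero elsewhere. A task is specified by independent uniform strings $w_1,\dots,w_m\in\{\pm1\}^\ell$. Call the observations $(b,w_b)$ *critical*.

Observations are independent and uniform. A memory $z$ starts as a fair sign. At a critical observation, the action overwrites $z$ with probability $q$. After each step the trial ends with probability $1/H$, paying a sign with mean $\beta z$.

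This task has four hidden states, given by $z$ and a flag that equals 1 with probability $2^{-\ell}$ independently on each step. The flag determines whether the observation is uniform on the critical set or on its complement. The expected trial length is $H$.

Overwrites occur with probability $1/H$ per step, and the last one is equally likely to come from each block. With $p$ as in (3),

$$\nabla J(0)=\frac{\beta p}{2m}\sum_b\phi(b,w_b).\tag{A.4}$$

**The information in a trial.** Fix $b$ and the strings of all other blocks. Compare the task with a reference task in which block $b$ never causes an overwrite. The reference does not depend on $w_b$.

Observations and trial lengths have the same law in both tasks, whatever the learner does. The learner also uses the same rule to choose its actions. By the chain rule, only the rewards contribute to the relative entropy.

Suppose $(b,w_b)$ occurs $K$ times in a trial. Given the observations and actions, couple the overwrite decisions of the two tasks. The final memories differ with probability at most $qK$. The mean rewards therefore differ by at most $2\beta qK$.

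Let $\lambda=EK=H/(m2^\ell)\ge1$. Then $EK^2\le\lambda+2\lambda^2\le3\lambda^2$, and $q\lambda=1/m$. By Fact 2, each trial contributes relative entropy at most

$$\frac{4\beta^2q^2EK^2}{1-\beta^2}\le\frac{16\beta^2}{m^2}=\frac{1024\varepsilon^2}m.$$

Because the blocks are independent,

$$I(w_b;\mathcal D)\le I\big(w_b;\mathcal D\mid(w_{b'})_{b'\ne b}\big)\le1024N\varepsilon^2/m.$$

Apply Fact 1 to each block of (A.4). Averaged over tasks, the mean squared error is at least

$$\frac{\beta^2p^2}{4m}\Big(1-\frac{2048N\varepsilon^2}{m\ell}\Big).$$

The leading factor is at least $4\varepsilon^2$. So success requires

$$N\ge\frac{3m\ell}{8192\,\varepsilon^2}.\tag{A.5}$$

**Choice of $m$ and $\ell$.** Take

$$m=\Big\lfloor\min\Big\{d,\frac H2,\frac1{256\varepsilon^2}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\min\Big\{\frac dm,\ \log_2\frac Hm\Big\}\Big\rfloor.$$

Both are positive and satisfy (A.3). If the first minimum is attained by $d$ or $H/2$, then $m\ell\ge\min\{d,H\}/4$. Otherwise $m\ge1/(512\varepsilon^2)$ and $H/m\ge\max\{2,256\varepsilon^2H\}$. In that case

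$$m\ell\ge\tfrac12\min\{d,\ m\log_2(H/m)\}\ge c'\min\{d,\ \varepsilon^{-2}\log(2+\varepsilon^2H)\}$$

for a universal $c'>0$. In either case (A.5) gives the stated bound. ■

## Notes

1. A controller with $M$ internal memory states is covered by including its memory in the state and the observation, and its memory update in the action. This multiplies $n$ by $M$. We claim no small credit bound for policies with unrestricted memory.
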